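# A Short Proof of the $\mathcal O(1/k)$ Rate of the Proximal Dual Consensus ADMM Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proximal dual consensus ADMM (PDC-ADMM) method of Chang solves convex multi-agent problems that have one coupling equality and local polyhedral constraints. Its main convergence theorem bounds the objective error and constraint violation of the averaged iterates by $((1+\delta)C_1+C_2)/M$ after $M$ iterations. We give a short, self-contained proof under the same assumptions. The whole state of the method is written as one vector with two orthogonal parts, after which the descent inequality is the expansion of a single inner product. The proof also shows that $C_2$ can be deleted. The same inequality gives the rate of the randomized method, with an explicit constant independent of $M$.

**Keywords:** Distributed optimization, ADMM, ergodic convergence rate.

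## I. Introduction

In many resource allocation and learning tasks, $N$ networked agents with private data must jointly solve

$$
{\sf (P)}\quad \min_x\ F(x)\triangleq\sum_{i=1}^N f_i(x_i)\quad\text{s.t.}\quad \sum_{i=1}^N\mathbf E_ix_i=q,\qquad \mathbf C_ix_i\preceq d_i,\quad x_i\in\mathcal S_i\ \ \forall i. \tag{1}
$$

Here $x_i\in\mathbb R^K$, $q\in\mathbb R^L$ and $d_i\in\mathbb R^P$. Building on the dual consensus method of [2], Chang [1] introduced PDC-ADMM for (P) and proved an ergodic $\mathcal O(1/k)$ rate [1, Theorem 1]. That proof tests the subproblem optimality conditions at a primal solution, eliminates this solution through a Karush–Kuhn–Tucker (KKT) system, and imports two graph summation identities from [2]. It then telescopes three sequences and treats feasibility and objective error separately.

Several related analyses are available. The work [3] proves convergence of dual consensus ADMM with conic coupling. The work [4] obtains primal rates for a family of dual consensus methods, assuming Slater's condition and either compact local sets or an extra proximal term. General ergodic rates for ADMM appear in [5], [6].

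The shortest general argument that we know is due to Lu and Yang [7]. It takes four lines once the iteration has been written as a subdifferential inclusion with a positive semidefinite preconditioner. For PDC-ADMM, however, their ADMM corollary concerns the dual consensus problem, in which $x$ does not appear. To reach (P) by their method, one builds a saddle function in all the variables and verifies the inclusion block by block, which brings back the graph identities. One then selects a primal solution matching the consensus multiplier and converts the gap into errors as in [8, Theorem 3.60].

This paper works directly from the update formulas. It makes two contributions.

- We prove [1, Theorem 1], with a smaller constant, from the identity
$$
\langle s-b,\ s-a\rangle=\langle s,\ s-(a+b)\rangle\qquad\text{for }a\perp b. \tag{2}
$$
One application of (2) handles the coupling constraint, the consensus constraints and the polyhedral constraints together. No KKT system, subdifferential calculus, preconditioner or earlier convergence result is needed.
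- We derive the rate of randomized PDC-ADMM from the same inequality. The constants in [1, Theorem 2] involve the last iterate, and we add a bound that does not.

Several ingredients are borrowed. Averaging a telescoping inequality is standard [5]–[7], and perturbing the optimal multiplier by unit vectors is already done in [1]. Adding two orthogonal variables to form one state is the idea of Spingarn's method of partial inverses [9], whose relation to ADMM is explained in [10]. Variables on directed edges are used in [11], and together with node constraints in [12]. Weighting by inverse activation probabilities follows [13], [14], [1]. What we add is the direct passage from (2) to the primal error bounds.

Section II fixes the setting. Sections III and IV state the deterministic and randomized results, and Section V concludes. All proofs are in the appendices.

**Notations:** $\|\cdot\|_2$ is the Euclidean norm and $\|v\|_A^2\triangleq v^TAv$. Vector inequalities hold entrywise, $\otimes$ is the Kronecker product, and $\mathbf 1_N$ is the vector of ones. Symbols such as $x$, $z$, $y^0$ and $u$ stack the corresponding agent or edge vectors.

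## II. Network Model, Assumptions and Dual Problem

### A. Network Model and Assumptions

The agents are the $N\ge2$ nodes of a simple undirected graph with adjacency matrix $W$ and degree matrix $D$. Agent $i$ has neighbor set $\mathcal N_i$, and $n_i\triangleq|\mathcal N_i|$. The set $\mathcal E$ contains both orientations $(i,j)$ and $(j,i)$ of each link. The assumptions are those of [1].

**Assumption 1.** Any two agents are joined by a path.

**Assumption 2.** Each $f_i$ is proper, closed and convex, and each $\mathcal S_i$ is closed and convex. Problem (P) and its Lagrange dual both attain the same optimal value $F^\star$.

With slack variables $r_i$, put $\xi_i\triangleq(x_i,r_i)\in\mathcal Z_i\triangleq\mathcal S_i\times\mathbb R^P_+$ and

$$
e_i(\xi_i)\triangleq\mathbf E_ix_i-q/N,\qquad g_i(\xi_i)\triangleq\mathbf C_ix_i+r_i-d_i .
$$

The constraints become $\sum_ie_i=0$ and $g_i=0$. The Lagrangian is

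$$
\mathcal L(\xi;y,z)\triangleq\sum_i\ell_i(\xi_i;y,z_i),\qquad \ell_i(\xi_i;y,z_i)\triangleq f_i(x_i)+y^Te_i(\xi_i)+z_i^Tg_i(\xi_i).
$$

Fix any primal solution $\xi^\star$ and any dual solution $(y^\star,z^\star)$. Assumption 2 says that

$$
\mathcal L(\xi;y^\star,z^\star)\ge F^\star\qquad\forall\,\xi\in\textstyle\prod_i\mathcal Z_i . \tag{3}
$$

Let $\mathcal B$ be the set of $(y,z)$ with $\|y-y^\star\|_2\le1$ and $\|z_i-z_i^\star\|_2\le1$ for all $i$.

### B. The Dual Consensus Problem

Let $h_i(y_i,z_i)\triangleq\inf_{\xi_i\in\mathcal Z_i}\ell_i(\xi_i;y_i,z_i)$. Giving each agent its own copy of $y$ turns the dual of (P) into

$$
\min_{\{y_i,z_i,t_{ij}\}}\ -\sum_ih_i(y_i,z_i)\quad\text{s.t.}\quad y_i=t_{ij},\ \ y_j=t_{ij}\quad\forall(i,j)\in\mathcal E . \tag{4}
$$

This is [1, (8)] without its dummy copy of $z_i$, whose multiplier must vanish.

Let $u^\star=\{u_{ij}^\star\}$ be any optimal dual variable for the constraints $y_i=t_{ij}$, and put $p_i^\star\triangleq\sum_{j\in\mathcal N_i}(u^\star_{ij}-u^\star_{ji})$. Then $\sum_ip_i^\star=0$. Writing out the optimality of $u^\star$ (Appendix A) gives

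$$
\sum_ih_i(y_i,z_i)\le F^\star+\sum_i(p_i^\star)^Ty_i\qquad\text{for all }\{y_i,z_i\}. \tag{5}
$$

## III. The Proximal Dual Consensus ADMM Method

Fix penalty parameters $c,\tau_1,\dots,\tau_N>0$.

**Algorithm 1 (PDC-ADMM [1]).** Start from any $y_i^0$, $z_i^0$ and $u^0_{ij}=-u^0_{ji}$, and set $t_{ij}^0=(y_i^0+y_j^0)/2$. For $k=1,2,\dots$, every agent forms $m_i^k=2\sum_{j\in\mathcal N_i}(c\,t_{ij}^{k-1}-u_{ij}^{k-1})$ and computes

$$
\xi_i^k\in\arg\min_{\xi_i\in\mathcal Z_i}\Big\{f_i(x_i)+\frac{\|e_i(\xi_i)+m_i^k\|_2^2}{4cn_i}+\frac{\|g_i(\xi_i)+\tau_iz_i^{k-1}\|_2^2}{2\tau_i}\Big\}, \tag{6}
$$

$$
y_i^k=\frac{e_i(\xi_i^k)+m_i^k}{2cn_i},\qquad z_i^k=z_i^{k-1}+\frac{g_i(\xi_i^k)}{\tau_i}. \tag{7}
$$

Then, for every $(i,j)\in\mathcal E$,

$$
t_{ij}^k=\frac{y_i^k+y_j^k}{2},\qquad u_{ij}^k=u_{ij}^{k-1}+c\,(y_i^k-t_{ij}^k). \tag{8}
$$

The implementation in [1, Algorithm 1] stores only the sums $p_i^k=2\sum_{j\in\mathcal N_i}u_{ij}^k$ and starts from $p_i^0=0$. As in [1], the minima in (6) are taken to be attained. Update (8) keeps $t$ symmetric and $u$ antisymmetric:

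$$
t_{ij}^k=t_{ji}^k,\qquad u_{ij}^k=-u_{ji}^k. \tag{9}
$$

**Theorem 1.** *Under Assumptions 1 and 2, let $\bar\xi^M=(\bar x^M,\bar r^M)\triangleq\frac1M\sum_{k=1}^M\xi^k$ be the average of the iterates of Algorithm 1. For every $M\ge1$,*

$$
|F(\bar x^M)-F^\star|+\Big\|\sum_i\mathbf E_i\bar x_i^M-q\Big\|_2+\sum_i\|\mathbf C_i\bar x_i^M+\bar r_i^M-d_i\|_2\le\frac{(1+\delta)C_1}{M}. \tag{10}
$$

*Here $\delta\triangleq\max\{\|y^\star\|_2,\|z_1^\star\|_2,\dots,\|z_N^\star\|_2\}$ and*

$$
C_1\triangleq\frac12\max_{\|v\|_2\le\sqrt N}\|z^0-(z^\star+v)\|_\Gamma^2+\frac1c\|u^0-u^\star\|_2^2+\frac c2\max_{\|v\|_2\le1}\|y^0-\mathbf 1_N\otimes(y^\star+v)\|_Q^2,
$$

*with $\Gamma\triangleq\operatorname{diag}\{\tau_1,\dots,\tau_N\}\otimes I_P$ and $Q\triangleq(D+W)\otimes I_L$.*

Appendix B contains the proof. The bound in [1, Theorem 1] is $((1+\delta)C_1+C_2)/M$ with $C_2\ge0$, so it follows from (10).

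**Remark 1.** Our $C_1$ is the constant defined in [1, Appendix C]. Two points of notation need care. First, the theorem as printed in [1] has a stray factor $\tau_i$ before the $\Gamma$-norm, which its proof does not have. Second, that appendix shifts the index of $u$, so its $u^1$ is the initial multiplier, our $u^0$.

The shift is necessary. Take $N=2$, $f_1=(x_1-10)^2$, $f_2=(x_2+10)^2$ and the coupling $x_1+x_2=0$. Let $\mathcal S_i=\mathbb R$, $\mathbf C_i=d_i=0$ and $c=\tau_i=1$, and start from zero. We may take $y^\star=0$, $z^\star=0$ and $u_{12}^\star=-u_{21}^\star=5$. One iteration gives $x^1=(8,-8)$ and $u_{12}^1=4$. The objective error is $8$, while the bound of [1] with this unshifted $u^1$ would be $7$.

**Remark 2.** The proof in [1] uses the KKT relation $e_i(\xi_i^\star)=p_i^\star$. When solutions are not unique, this holds only for suitably matched $\xi^\star$ and $u^\star$. Inequality (5) holds for every optimal $u^\star$, so no matching is needed here.

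## IV. Randomized PDC-ADMM

In the randomized method [1, Algorithm 3], the active agents and links are drawn at each iteration independently of the past. Agent $i$ is active with probability $\alpha_i>0$. Link $\{i,j\}$ is active with probability $\beta_{ij}>0$, and only when both of its ends are. In [1], $\beta_{ij}=\alpha_i\alpha_j(1-p_e)$, where the link failure probability $p_e$ must be less than $1$.

**Algorithm 2 (Randomized PDC-ADMM [1]).** Initialize as in Algorithm 1, and choose $\xi_i^0\in\mathcal Z_i$ with $f_i(x_i^0)<\infty$. At each iteration, active agents perform (6) and (7), with ties broken by a fixed rule. Active links then perform (8) in both orientations. All other variables keep their values.

Put $\kappa_i\triangleq1/\alpha_i-1$, and define

$$
V(y,z)\triangleq\sum_{(i,j)\in\mathcal E}\frac{c\|t_{ij}^0-y\|_2^2+c^{-1}\|u_{ij}^0-u_{ij}^\star\|_2^2}{\beta_{ij}}+\sum_i\frac{\tau_i\|z_i^0-z_i\|_2^2}{2\alpha_i},
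$$

$$
\tilde C(M)\triangleq\max_{(y,z)\in\mathcal B}\Big\{V(y,z)+\sum_i\kappa_i\,\mathbb E\big[\ell_i(\xi_i^0;y,z_i)-\ell_i(\xi_i^M;y,z_i)\big]\Big\}.
$$

**Theorem 2.** *Under Assumptions 1 and 2, the average $\bar\xi^M=\frac1M\sum_{k=1}^M\xi^k$ of the iterates of Algorithm 2 satisfies*

$$
|\mathbb EF(\bar x^M)-F^\star|+\Big\|\mathbb E\sum_ie_i(\bar\xi_i^M)\Big\|_2+\sum_i\|\mathbb E\,g_i(\bar\xi_i^M)\|_2\le\frac{(1+\delta)\tilde C(M)}{M}. \tag{11}
$$

*Moreover, for every $M\ge1$,*

$$
\tilde C(M)\le\max_{\mathcal B}V+\sum_i\kappa_i\big(\gamma_i+2\rho_i(\xi_i^0)+\sigma_i\big), \tag{12}
$$

*where*

$$
\begin{aligned}
\gamma_i&\triangleq\ell_i(\xi_i^0;y^\star,z_i^\star)-h_i(y^\star,z_i^\star),\\
\rho_i(\xi_i)&\triangleq\|e_i(\xi_i)-p_i^\star\|_2+\|g_i(\xi_i)\|_2,\\
\sigma_i&\triangleq\sqrt{2(2cn_i+\tau_i)V(y^\star,z^\star)}.
\end{aligned}
$$

*Both bounds also hold for the average of $\xi^0,\dots,\xi^{M-1}$, with $\kappa_i=1/\alpha_i$.*

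Appendix C contains the proof. We include both averages because [1, Theorem 2] is stated for the first, while its proof and constants belong to the second. For the second, $\tilde C(M)$ is at most the constant $\tilde C_1$ of [1], read with its evident misprints corrected, and the additional constant $\tilde C_2$ is not needed.

**Remark 3.** The condition $x_i^0\in\mathcal S_i$ is not stated in [1], but it cannot be omitted. Take $f_i(x)=-\sqrt x$, $\mathcal S_i=\{0\}$, zero constraint data and $x_i^0=1$. Agent $i$ is idle in the first iteration with probability $1-\alpha_i$, so $\mathbb Ef_i(\bar x_i^M)\le-(1-\alpha_i)/\sqrt M$, whereas $F^\star=0$.

## V. Conclusions

The rate of PDC-ADMM rests on two facts. Each primal iterate minimizes its local Lagrangian at the new multipliers, and symmetric edge variables are orthogonal to antisymmetric ones. These facts give the main theorem of [1] with a smaller constant. Since the symmetries survive partial updates, they also give the rate of the randomized method.

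## Appendix A: Proof of Equation (5)

Minimizing the Lagrangian of (4) over $t_{ij}$ forces the multipliers of $y_i=t_{ij}$ and $y_j=t_{ij}$ to be opposite. The dual function of (4) is therefore

$$
\Phi(u)=\inf_{\{y_i,z_i\}}\sum_i\big[p_i(u)^Ty_i-h_i(y_i,z_i)\big],\qquad p_i(u)\triangleq\sum_{j\in\mathcal N_i}(u_{ij}-u_{ji}).
$$

The vectors $e_i(\xi_i^\star)$ sum to zero, so routing them along a spanning tree gives a $u$ with $p_i(u)=e_i(\xi_i^\star)$ for all $i$. Since $h_i(y_i,z_i)\le f_i(x_i^\star)+y_i^Te_i(\xi_i^\star)$, we get $\Phi(u^\star)\ge\Phi(u)\ge-F^\star$. This is (5). ∎

## Appendix B: Proof of Theorem 1

Replacing $u_{ij}^\star$ by $(u_{ij}^\star-u_{ji}^\star)/2$ preserves $p^\star$ and does not increase any link's contribution to $\|u^0-u^\star\|_2^2$. So assume that $u^\star$ is antisymmetric, and hence that $p_i^\star=2\sum_{j\in\mathcal N_i}u_{ij}^\star$. Fix $(y,z)\in\mathcal B$, and write $e_i^k=e_i(\xi_i^k)$ and $g_i^k=g_i(\xi_i^k)$.

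**Step 1: Local minimization.** By (7), the sum of the two penalties in (6) has the same gradient at $\xi_i^k$ as $(y_i^k)^Te_i+(z_i^k)^Tg_i$. Compare $\xi_i^k$ with $\xi_i^k+\epsilon(\xi_i-\xi_i^k)$ in (6), use the convexity of $f_i$, and let $\epsilon\downarrow0$. This shows that $\ell_i(\xi_i^k;y_i^k,z_i^k)=h_i(y_i^k,z_i^k)$. Substituting in (5) and using $\sum_ip_i^\star=0$ gives

$$
F^\star-\mathcal L(\xi^k;y,z)\ge\sum_i\big[(y_i^k-y)^T(e_i^k-p_i^\star)+(z_i^k-z_i)^Tg_i^k\big]. \tag{A.1}
$$

**Step 2: One inner product.** Attach a loop $(i,i)$ to each agent. For arrays indexed by the directed edges and the loops, define

$$
\langle v,w\rangle\triangleq2c\sum_{(i,j)\in\mathcal E}v_{ij}^Tw_{ij}+\sum_i\tau_i\,v_{ii}^Tw_{ii},
$$

and let $\|\cdot\|$ be the associated norm. Let $s^k\triangleq a^k+b^k$, where

$$
a_{ij}^k=t_{ij}^k-y,\qquad a_{ii}^k=z_i^k-z_i,\qquad b_{ij}^k=(u_{ij}^k-u_{ij}^\star)/c,\qquad b_{ii}^k=0 .
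$$

By (9), $a^k$ is symmetric and $b^k$ is antisymmetric, so $a^k\perp b^k$. Updates (8) and (7) read

$$
\begin{aligned}
(s^k-b^{k-1})_{ij}&=y_i^k-y, &\qquad 2c\sum_{j\in\mathcal N_i}(s^k-a^{k-1})_{ij}&=e_i^k-p_i^\star,\\
(s^k-b^{k-1})_{ii}&=z_i^k-z_i, & \tau_i\,(s^k-a^{k-1})_{ii}&=g_i^k .
\end{aligned} \tag{A.2}
$$

The right side of (A.1) is thus a single inner product, and (2) gives

$$
F^\star-\mathcal L(\xi^k;y,z)\ge\langle s^k-b^{k-1},s^k-a^{k-1}\rangle=\langle s^k,s^k-s^{k-1}\rangle\ge\tfrac12\|s^k\|^2-\tfrac12\|s^{k-1}\|^2. \tag{A.3}
$$

**Step 3: Averaging.** Sum (A.3) over $k=1,\dots,M$. By convexity in $\xi$,

$$
M\big[\mathcal L(\bar\xi^M;y,z)-F^\star\big]\le\tfrac12\|s^0\|^2=\tfrac12\|z^0-z\|_\Gamma^2+\tfrac c2\|y^0-\mathbf 1_N\otimes y\|_Q^2+\tfrac1c\|u^0-u^\star\|_2^2\le C_1. \tag{A.4}
$$

The equality uses $a^0\perp b^0$ and $\sum_{(i,j)\in\mathcal E}\|v_i+v_j\|_2^2=2\|v\|_Q^2$.

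Let $R$ be the sum of the residual norms in (10). Let $G\triangleq\mathcal L(\bar\xi^M;y^\star,z^\star)-F^\star$, which is nonnegative by (3). The maximum over $\mathcal B$ of the bracket in (A.4) is $G+R$, so $G+R\le C_1/M$. The Cauchy–Schwarz inequality gives $|F(\bar x^M)-F^\star|\le G+\delta R$. Hence

$$
|F(\bar x^M)-F^\star|+R\le(1+\delta)(G+R)\le(1+\delta)C_1/M. \qquad ∎
$$

## Appendix C: Proof of Theorem 2

Keep the notation of Appendix B. Every iterate takes finitely many values, so all expectations below are finite. A tilde marks the result of performing all the updates (6)–(8) from the state at time $k-1$. Such quantities are determined by the past. Algorithm 2 preserves (9), so (A.2) and (A.3) hold with a tilde on every quantity of index $k$.

**Proof of (11).** Given the past, each entry of $s^k$ equals that of $\tilde s^k$ with probability $\beta_{ij}$ on an edge and $\alpha_i$ on a loop. Otherwise it equals that of $s^{k-1}$. Let $V^k$ be $\frac12\|s^k\|^2$ with each term divided by its probability. Then $V^0=V(y,z)$ and $V^k\ge\frac12\|s^k\|^2$, and (A.3) gives

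$$
\mathbb E\mathcal L(\tilde\xi^k;y,z)-F^\star\le\tfrac12\mathbb E\big[\|s^{k-1}\|^2-\|\tilde s^k\|^2\big]=\mathbb E[V^{k-1}-V^k]. \tag{A.5}
$$

For any function $\phi$ that is finite at these points,

$$
\mathbb E\phi(\xi_i^k)=\alpha_i\,\mathbb E\phi(\tilde\xi_i^k)+(1-\alpha_i)\,\mathbb E\phi(\xi_i^{k-1}). \tag{A.6}
$$

Summing over $k$ and rearranging yields

$$
\sum_{k=1}^M\mathbb E\phi(\xi_i^k)=\sum_{k=1}^M\mathbb E\phi(\tilde\xi_i^k)+\kappa_i\,\mathbb E\big[\phi(\xi_i^0)-\phi(\xi_i^M)\big].
$$

If the left sum runs over $0,\dots,M-1$ instead, the same formula holds with $\kappa_i=1/\alpha_i$.

Take $\phi=\ell_i(\,\cdot\,;y,z_i)$ and sum over $i$. By (A.5) and convexity,

$$
\mathbb E\mathcal L(\bar\xi^M;y,z)-F^\star\le\tilde C(M)/M\qquad\forall(y,z)\in\mathcal B .
$$

The last paragraph of Appendix B, applied to the expected objective and expected residuals, proves (11).

**Proof of (12).** First take $(y,z)=(y^\star,z^\star)$. By (3) and (A.5), $\mathbb EV^k\le V(y^\star,z^\star)$ for all $k$. By (3) and (A.3), $\langle\tilde s^k-b^{k-1},\tilde s^k-a^{k-1}\rangle\le0$, and therefore

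$$
\|\tilde s^k-a^{k-1}\|^2\le\|a^{k-1}-b^{k-1}\|^2=\|s^{k-1}\|^2\le2V^{k-1}.
$$

By (A.2) and the Cauchy–Schwarz inequality, $\rho_i(\tilde\xi_i^k)\le\sqrt{2cn_i+\tau_i}\,\|\tilde s^k-a^{k-1}\|$. Thus $\mathbb E\rho_i(\tilde\xi_i^k)\le\sigma_i$. Induction on (A.6) then gives $\mathbb E\rho_i(\xi_i^M)\le\rho_i(\xi_i^0)+\sigma_i$.

Now let $(y,z)\in\mathcal B$ be arbitrary. Since $\ell_i(\xi_i^M;y^\star,z_i^\star)\ge h_i(y^\star,z_i^\star)$,

$$
\ell_i(\xi_i^0;y,z_i)-\ell_i(\xi_i^M;y,z_i)\le\gamma_i+\|e_i^0-e_i^M\|_2+\|g_i^0-g_i^M\|_2\le\gamma_i+\rho_i(\xi_i^0)+\rho_i(\xi_i^M).
$$

Each $\gamma_i$ is finite because $\sum_ih_i(y^\star,z_i^\star)=F^\star$. Taking expectations proves (12). ∎

## References

[1] T.-H. Chang, "A proximal dual consensus ADMM method for multi-agent constrained optimization," arXiv:1409.3307, 2014.

[2] T.-H. Chang, M. Hong, and X. Wang, "Multi-agent distributed optimization via inexact consensus ADMM," *IEEE Trans. Signal Process.*, vol. 63, no. 2, 2015.

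[3] G. Banjac, F. Rey, P. Goulart, and J. Lygeros, "Decentralized resource allocation via dual consensus ADMM," arXiv:1809.07376, 2018.

[4] Z. Liu, X. Wu, D. Wang, and J. Lu, "A unified dual consensus approach to distributed optimization with globally-coupled constraints," arXiv:2503.10534, 2025.

[5] B. He and X. Yuan, "On the $O(1/n)$ convergence rate of the Douglas–Rachford alternating direction method," *SIAM J. Numer. Anal.*, vol. 50, no. 2, pp. 700–709, 2012.

[6] D. Davis and W. Yin, "Convergence rate analysis of several splitting schemes," arXiv:1406.4834, 2014.

[7] H. Lu and J. Yang, "On a unified and simplified proof for the ergodic convergence rates of PPM, PDHG and ADMM," arXiv:2305.02165, 2023.

[8] A. Beck, *First-Order Methods in Optimization*. SIAM, 2017.

[9] J. E. Spingarn, "Applications of the method of partial inverses to convex programming: Decomposition," *Math. Program.*, vol. 32, 1985.

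[10] J. Eckstein and D. P. Bertsekas, "On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators," *Math. Program.*, vol. 55, pp. 293–318, 1992.

[11] T. Sherson, R. Heusdens, and W. B. Kleijn, "Derivation and analysis of the primal-dual method of multipliers based on monotone operator theory," arXiv:1706.02654, 2017.

[12] R. Heusdens and G. Zhang, "Distributed optimisation with linear equality and inequality constraints using PDMM," arXiv:2309.12897, 2023.

[13] F. Iutzeler, P. Bianchi, P. Ciblat, and W. Hachem, "Asynchronous distributed optimization using a randomized alternating direction method of multipliers," arXiv:1303.2837, 2013.

[14] E. Wei and A. Ozdaglar, "On the $O(1/k)$ convergence of asynchronous distributed alternating direction method of multipliers," arXiv:1307.8254, 2013.
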